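# The Least Excess Risk of Sub-Model Shrinkage over a Fixed Ridge Estimator in Gaussian Linear Mixed Models with Known Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shrinkage ridge estimators are meant to gain efficiency when a sparse sub-model holds, while never doing worse than the full model ridge estimator. We determine how closely any estimator can meet this aim in a Gaussian linear mixed model with fixed design, known covariance and a non-random ridge parameter. Gain is first averaged over the sub-model with the Gaussian weight for which the sub-model ridge estimator is optimal. We show that the optimal trade-off between gain and worst-case excess risk is approximated by a normal distribution function centered at an explicit log-determinant. The error bound is non-asymptotic. It is small when an effective dimension is large compared with the squared logarithm of the dimension times a condition number. The result covers estimation of the non-sparse coefficients in full-rank designs, and in-sample prediction in arbitrary designs, including those with more predictors than observations. For well-conditioned designs with full-rank cross-correlation and a small ridge parameter, we also find the asymptotic trade-off when the gain must hold at every point of the sub-model. Explicit estimators attain these trade-offs. In a balanced example, their relative excess risk is exponentially small in the dimension, while that of the Stein-type ridge estimators is bounded away from zero.

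**Keywords:** linear mixed model; ridge estimation; shrinkage estimation; multicollinearity; risk lower bound; high-dimensional data

## 1. Introduction

Longitudinal studies often record many correlated predictors, of which only some are thought to matter. The linear mixed model (LMM) [1] accounts for dependence within subjects, and ridge estimation [2] stabilizes the fixed effects. The analyst must still decide how far to trust a sub-model that omits the doubtful predictors.

Opoku, Ahmed and Nathoo [3] combine the full model and sub-model ridge estimators by pretest and Stein-type rules, following related work such as [4]. They report large gains on the sub-model and conclude that their shrinkage estimator never has larger asymptotic risk than the full model ridge estimator. Recent work extends this strategy to ultra-high dimensions and expressly makes no claim of uniform dominance [5].

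Exact dominance is impossible in finite samples, because a ridge estimator with a fixed positive parameter is a unique Bayes rule and hence admissible ([6], Chapter 5). This classical fact does not give the size of the unavoidable loss. That size determines how far the strategies of [3] can be improved.

Trade-offs between a targeted gain and worst-case risk go back to Hodges and Lehmann [7]. Bickel [8] studied them for nested models. Refs. [9,10] construct minimax estimators with small Bayes risk under unequal variances, and refs. [11,12] compute optimal compromises in low dimensions. The constrained risk inequality of [13] gives lower bounds from pairs of parameter points. These works do not use the risk function of a ridge estimator as the benchmark. To our knowledge, neither matching bounds nor the exponential rate were previously known for that benchmark.

To formulate the problem, let $G$ be the average gain of the sub-model ridge estimator over the full model ridge estimator when the sub-model holds. Let $\mathcal E(\gamma)G$ be the least worst-case excess risk of an estimator that keeps a fraction $\gamma\in(0,1)$ of this gain. Under the effective dimension condition of Corollary 1, we prove
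$$\log \mathcal E(\gamma)=-\mathcal K+\{\Phi^{-1}(\gamma)+o(1)\}\sqrt{\mathcal V}.$$
Here $\Phi$ is the standard normal distribution function, and $\mathcal K,\mathcal V$ are explicit functions of the design and the ridge parameter. The lower bound holds for all estimators, and the upper bound is constructive.

Several ingredients come from earlier work. The construction uses Stein's risk identity and is a ridge analogue of his harmonic prior [14]. The link between estimators and diffusions is due to Brown [15]. Shrinkage toward an independent, possibly biased estimator appears in [16]. The change of measure and the two-term expansion follow the pattern of second-order hypothesis testing [17,18], and the representation of Gaussian information densities by canonical correlations is classical [19]. The main new step shows that a bound obtained from the *average* excess risk can be attained while controlling the excess risk at *every* parameter value.

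Section 2 gives the model and the estimators, and Section 3 states the results. Section 4 works out examples and compares with Stein-type estimators. Section 5 concludes, and the proofs are in the appendices.

## 2. Model and Estimation Strategies

In this section, we define the benchmark estimators, the criteria and the proposed strategy.

### 2.1. Linear Mixed Model

Stacking $N$ observations on $n$ subjects gives
$$Y=X_1\beta_1+X_2\beta_2+Z\mathbf a+\mathbf e\sim\mathcal N_N(X\beta,V).$$
The design $X=(X_1,X_2)$ is fixed, with $p=p_1+p_2$ columns. The covariance $V\succ0$ of the random effects term and the errors together is known. The sub-model is $\beta_2=0$. Put $B=X^TV^{-1}X$, with blocks $B_{ij}$, and fix a non-random $k>0$.

### 2.2. Ridge Full Model and Sub-Model Estimators

The sub-model estimator (RSM) is $\hat\beta_1^{\rm RSM}=(B_{11}+kI)^{-1}X_1^TV^{-1}Y$, with $\beta_2$ estimated by zero. Ref. [3] gives two full model ridge estimators (RFM), one for $\beta_1$ and one for $\beta$. We treat both.

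**Problem E (estimation).** Here $X$ has full column rank and $B_{12}\ne0$. The loss is $(\delta-\beta_1)^TQ(\delta-\beta_1)$ with $Q\succ0$. Put $A=B_{12}B_{22}^{-1}B_{21}$ and $M=B_{11}-A$. In terms of generalized least squares (GLS),
$$\hat\beta_1^{\rm RFM}=(M+kI)^{-1}M\hat\beta_1^{\rm GLS}.$$

**Problem P (prediction).** Here $X$ is arbitrary with $X_2\neq0$, and $p>N$ is allowed. The loss is $(\delta-\beta)^TB(\delta-\beta)$, and $\hat\beta^{\rm RFM}=(B+kI)^{-1}X^TV^{-1}Y$.

### 2.3. Gain and Regret

For any estimator $\delta(Y)$, define
$$\operatorname{gain}(\beta,\delta)=\operatorname{Risk}(\beta,{\rm RFM})-\operatorname{Risk}(\beta,\delta),\qquad \operatorname{Reg}(\delta)=\sup_{\beta\in\mathbb R^p}\{-\operatorname{gain}(\beta,\delta)\}.$$
The *average gain* ${\rm AG}(\delta)$ is the mean gain when $\beta_1\sim\mathcal N(0,k^{-1}I)$ and $\beta_2=0$. RSM is the Bayes rule for this weight, so $G={\rm AG}({\rm RSM})$ is the largest possible value. The *uniform gain* ${\rm UG}(\delta)$ is the infimum of the gain over the sub-model. We study
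$$\Gamma(\varepsilon)=\sup\{{\rm AG}(\delta)/G:\operatorname{Reg}(\delta)\le\varepsilon G\},\qquad \mathcal E(\gamma)=\inf\{\operatorname{Reg}(\delta)/G:{\rm AG}(\delta)\ge\gamma G\}.$$
Replacing AG by UG defines $\Gamma_u$ and $\mathcal E_u$. Then $0\le\Gamma_u\le\Gamma\le1$ and $\mathcal E_u\ge\mathcal E$.

### 2.4. Canonical Form

Both problems amount to estimating $\theta$ from $x\sim\mathcal N_d(\theta,I)$ and an independent statistic $T$, with loss matrix $W$. The pair $(x,T)$ is sufficient, and RFM becomes $(I-\Lambda)x$. Table 1 lists these quantities and those used below.

In Problem P, the columns of $O$ are an orthonormal basis for the range of $V^{-1/2}X$, and $\tilde X=(\tilde X_1,\tilde X_2)=O^TV^{-1/2}X$. In Problem E, for $j>0$, or for $j=0$ if $A\succ0$, put
$$m(j)=\Lambda^{1/2}M^{1/2}(A+jI)^{-1}B_{12}B_{22}^{-1}T,\qquad \Sigma(j)=\Lambda^{1/2}\{I+M^{1/2}(A+jI)^{-1}M^{1/2}\}\Lambda^{1/2}.$$

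**Table 1.** Canonical quantities. The $r_i\in[0,1)$ are the eigenvalues of $R$.

| | Problem E | Problem P |
|---|---|---|
| $d$ | $p_1$ | $\operatorname{rank}X$ |
| $x$ | $M^{1/2}\hat\beta_1^{\rm GLS}$ | $O^TV^{-1/2}Y$ |
| $\theta$ | $M^{1/2}\beta_1$ | $\tilde X\beta$ |
| $T$ | $X_2^TV^{-1}Y$ | $0$ |
| $W$ | $M^{-1/2}QM^{-1/2}$ | $I$ |
| $\Lambda$ | $k(M+kI)^{-1}$ | $k(\tilde X\tilde X^T+kI)^{-1}$ |
| $R$ | $(I-\Lambda)^{1/2}A(A+kI)^{-1}(I-\Lambda)^{1/2}$ | $k^{-1}\Lambda^{1/2}\tilde X_2\tilde X_2^T\Lambda^{1/2}$ |
| $m$ | $m(k)$ | $0$ |
| $S$ | $R(I-R)^{-1}$ | $R^2(I-R)^{-1}$ |
| $\mathcal K$ | $-\frac12\sum\log(1-r_i)$ | $-\frac12\sum\{\log(1-r_i)+r_i\}$ |
| $\mathcal V$ | $\sum r_i$ | $\frac12\sum r_i^2$ |

In both problems, put
$$\zeta=\Lambda^{1/2}x,\qquad \Sigma=I-R,\qquad \Omega=\Lambda^{1/2}W\Lambda^{1/2},\qquad |g|_\Omega^2=g^T\Omega g.$$
In Problem E we have $\Sigma=\Sigma(k)$. The identity $(M+kI)(A+kI)-MA=k(B_{11}+kI)$ also gives
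$$\mathcal K=\frac12\log\frac{\det(I+M/k)\det(I+A/k)}{\det(I+B_{11}/k)}.\tag{1}$$

### 2.5. Resolvent Ridge Estimation Strategy

Let $\varphi(\cdot\,;\Sigma)$ be the $\mathcal N(0,\Sigma)$ density. We use one kernel for the average gain and another for the uniform gain:
$$f^{\rm av}=\frac{\varphi(\zeta-m;\Sigma)}{\varphi(\zeta;I)},\qquad f^{\rm un}=e^{-H/2},\quad H=\{\zeta-m(0)\}^T\Sigma(0)^{-1}\{\zeta-m(0)\}.$$
The second is used only in Problem E with $A\succ0$.

Let $N_s=I-e^{-2s\Omega}$. For either kernel, hold $T$ fixed and put $f_s(\zeta)=\mathbb E f(e^{-s\Omega}\zeta+N_s^{1/2}z)$, where $z$ is standard normal. This is the Ornstein–Uhlenbeck semigroup, which is self-adjoint with respect to $\mathcal N(0,I)$. Explicitly,
$$\begin{aligned}
f_s^{\rm av}&=\varphi(\zeta-e^{-s\Omega}m;\ I-e^{-s\Omega}Re^{-s\Omega})\big/\varphi(\zeta;I),\\
f_s^{\rm un}&=\det\{2\pi\Sigma(0)\}^{1/2}\,\varphi(e^{-s\Omega}\zeta-m(0);\ \Sigma(0)+N_s).
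\end{aligned}\tag{2}$$
Given $\varepsilon>0$, put $\eta=\varepsilon G/2$. The *resolvent ridge estimator* of $\theta$ is
$$\delta_\varepsilon=(I-\Lambda)x+\Lambda^{1/2}\nabla\log u,\qquad u=\int_0^\infty e^{-\eta s}f_s\,ds.\tag{3}$$
All gradients are taken in $\zeta$. We write $\delta^{\rm av}_\varepsilon$ and $\delta^{\rm un}_\varepsilon$ for the two versions. The first is a data-weighted average of a path of linear estimators that runs from RSM at $s=0$ to RFM at $s=\infty$.

## 3. Finite-Sample and Asymptotic Results

We first record that the tuning constant in (3) is an exact bound on the relative regret.

**Proposition 1.** *For either kernel and every $\beta$,*
$$\operatorname{gain}(\beta,\delta_\varepsilon)=\mathbb E_\beta\{2f/u+|\nabla\log u|_\Omega^2\}-\varepsilon G.\tag{4}$$
*In particular, $\operatorname{Reg}(\delta_\varepsilon)\le\varepsilon G$.*

**Proof.** See Appendix A. □

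Let $\omega_-$ and $\omega_+$ be the smallest and largest eigenvalues of $\Omega$. Define a condition number and an effective dimension by
$$\kappa=\frac{\omega_+}{\omega_-},\qquad D=\frac{G^2}{\operatorname{tr}(\Omega S\Omega\Sigma^{-1})}.$$
Lemma A1 shows that $G=\operatorname{tr}(\Omega S)>0$ and $D\ge G/\|W\|$, where $\|\cdot\|$ is the operator norm. In Problem P, therefore, $D\ge G$, and $\kappa\le1+\|B\|/k$. In Problem E with $Q=I$, $\kappa$ is at most the square of the condition number of $B$, which is the index of multicollinearity used in [3].

**Theorem 1.** *The following hold in Problems E and P, for every design allowed there and every $k>0$.*

*(a) For $0<\gamma\le1$,*
$$\mathcal E(\gamma)\ge\frac{\gamma^2}{16}\exp\left(-\mathcal K-\frac{4\sqrt{\mathcal V}}{\gamma}\right).$$

*(b) There is an absolute constant $C$ such that*
$$\sup_{0<\varepsilon\le1}\left|\Gamma(\varepsilon)-\Phi\left(\frac{\mathcal K+\log\varepsilon}{\sqrt{\mathcal V}}\right)\right|\le\frac{C\log(2d\kappa)}{\sqrt D}.$$
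*The lower bound on $\Gamma(\varepsilon)$ is achieved by $\delta^{\rm av}_{\min(\varepsilon,D^{-1/2})}$.*

**Proof.** See Appendix B.1. □

**Corollary 1.** *Along any sequence of problems with $\log(2d\kappa)/\sqrt D\to0$, and for fixed $\gamma\in(0,1)$,*
$$\log\mathcal E(\gamma)=-\mathcal K+\{\Phi^{-1}(\gamma)+o(1)\}\sqrt{\mathcal V}.$$

**Proof.** Table 1 gives $\mathcal K\ge\mathcal V/2$, and Lemma A1 gives $\mathcal V\ge D/2\to\infty$. For fixed $t$, the number $\varepsilon=\exp(-\mathcal K+t\sqrt{\mathcal V})$ is therefore eventually below one, and $\Gamma(\varepsilon)\to\Phi(t)$. Take $t$ on either side of $\Phi^{-1}(\gamma)$. □

We next require the gain at every point of the sub-model. For this we restrict the design.

**Assumption 1.** *In a sequence of instances of Problem E, all eigenvalues of $M/n$, $A/n$ and $Q$ lie in a fixed compact subset of $(0,\infty)$.*

In particular, $B_{12}$ has rank $p_1$, so $p_2\ge p_1$.

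**Theorem 2.** *Suppose Assumption 1 holds, $p_1\to\infty$ and $p_1k/n\to0$. Then*
$$\sup_{0<\varepsilon\le1}\left|\Gamma_u(\varepsilon)-\Phi\left(\frac{\mathcal K-p_1/2+\log\varepsilon}{\sqrt{p_1/2}}\right)\right|\longrightarrow0.$$
*The lower bound on $\Gamma_u(\varepsilon)$ is achieved by $\delta^{\rm un}_{\min(\varepsilon,1/p_1)}$.*

**Proof.** See Appendix B.2. □

**Theorem 3.** *Suppose Assumption 1 holds, $p_1\ge3$ is fixed and $k/n\to0$. There is $\gamma_0>0$ such that, for each fixed $\gamma\in(0,\gamma_0]$,*
$$\mathcal E(\gamma)\asymp\mathcal E_u(\gamma)\asymp(k/n)^{p_1/2}.$$

**Proof.** See Appendix B.3. □

These results have the following consequences.

1. Under the condition of Corollary 1, the trade-off has a sharp threshold. For fixed $c\in(0,1)$, relative regret $e^{-(1-c)\mathcal K}$ permits asymptotically all of the average gain. Relative regret $e^{-(1+c)\mathcal K}$ permits asymptotically none.
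2. In Problem E, the threshold (1) is the mutual information between $\hat\beta_1^{\rm GLS}$ and $X_2^TV^{-1}Y$ under the sub-model weight.
3. In the setting of Theorem 2, requiring a uniform gain multiplies the least regret by $\exp\{p_1/2+O(\sqrt{p_1})\}$, for fixed $\gamma\in(0,1)$.
4. In the setting of Theorem 3, the scaling $k\asymp\sqrt n$ considered in [3] gives least relative regret of order $n^{-p_1/4}$.

## 4. Examples

In this section, we evaluate the bounds for two classes of designs. All comparisons are analytical.

### 4.1. A Balanced Collinear Design

Consider Problem E with $p_2\ge p_1$, $0<\rho<1$ and
$$Q=I,\qquad B_{11}=nI,\qquad B_{22}=nI,\qquad B_{12}=n\rho\,(I_{p_1},0).\tag{5}$$
With $\lambda=k/n$, every $r_i$ equals
$$r=\frac{\rho^2(1-\rho^2)}{(\rho^2+\lambda)(1-\rho^2+\lambda)}.$$
Here $\kappa=1$ and $D=\mathcal V=p_1r$. For fixed $\rho,\lambda$ and $\gamma\in(0,1)$, Corollary 1 gives, as $p_1\to\infty$,
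$$\mathcal E(\gamma)=(1-r)^{p_1/2}\exp\left[\{\Phi^{-1}(\gamma)+o(1)\}\sqrt{p_1r}\right].\tag{6}$$
For $\rho^2=1/2$ and $\lambda=0.1$, the leading factor is $(11/36)^{p_1/2}$.

### 4.2. Comparison with Stein-Type Ridge Estimators

The shrinkage and positive-part estimators of [3] have the form
$$\hat\beta_1^{\rm RFM}+h(L)(\hat\beta_1^{\rm RSM}-\hat\beta_1^{\rm RFM}),$$
with $h(L)=(p_2-2)/L$ and $h(L)=\min\{1,(p_2-2)/L\}$, respectively. Ref. [3] evaluates the likelihood ratio statistic $L$ at the ridge fits and treats it as chi-square. We take the ordinary likelihood ratio statistic for $\beta_2=0$, which has that distribution exactly.

**Proposition 2.** *In design (5) with $p_2\ge5$, both estimators satisfy, for every $n$ and every $k>0$,*
$$\operatorname{Reg}\ge\frac{p_2-2}{2p_1\rho^2}\,G.$$

**Proof.** See Appendix B.4. □

Thus their relative regret is at least $0.3$, while the optimum (6) decays exponentially. This holds even for $p_1=p_2$, where the corresponding rule with $k=0$ does dominate GLS.

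### 4.3. More Predictors than Observations

Consider Problem P with $p_1\le N/2$ and $X_2X_2^T\succeq kV$, which forces $p_2\ge N$. Then $d=N$ and $\Lambda\preceq I/2$.

The difference between RSM and RFM is $(\Lambda-\Lambda_1)x$, where $\Lambda_1=k(\tilde X_1\tilde X_1^T+kI)^{-1}$ is the identity on a subspace of dimension at least $N/2$. Under the sub-model weight, the covariance of $x$ is at least $I$. Lemma A1 therefore gives
$$D\ge G\ge\|\Lambda_1-\Lambda\|_F^2\ge N/8.$$
Theorem 1 determines the whole curve $\Gamma$ on $(0,1]$ to within $O(N^{-1/2}\log\{2N(1+\|B\|/k)\})$, with no further condition on the correlations among predictors.

## 5. Conclusions

For a fixed ridge benchmark, every gain on a sub-model has a positive worst-case cost. When the effective dimension is large in the sense of Corollary 1, we have found the logarithm of the least cost to two terms and constructed an estimator that attains it. For the regular designs of Theorems 2 and 3, we have also treated gains that hold throughout the sub-model. The balanced example shows that Stein-type ridge estimators can be exponentially far from the optimum.

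The results assume a known covariance and a non-random ridge parameter, so they do not cover cross-validation on the same data. Theorem 1(b) is uninformative when $D$ is small. Assumption 1 excludes designs whose limiting cross-correlation has deficient rank, such as equicorrelated predictors. Theorem 1(a) needs neither of these last two restrictions.

## Appendix A

**Proof of Proposition 1.** Let $\mathcal Lv=\operatorname{tr}(\Omega\nabla^2v)-\zeta^T\Omega\nabla v$ be the generator of the semigroup, so that $\partial_sf_s=\mathcal Lf_s$.

For a fixed design, the covariance matrices in (2) and their inverses are bounded uniformly in $s$. Thus $\log f_s$ is a quadratic polynomial in $(\zeta,T)$ with coefficients bounded uniformly in $s$. We may therefore differentiate under the integral in (3), and $\log u$ and its first two derivatives have polynomial growth. Integration by parts in $s$ gives $\mathcal Lu=\eta u-f$.

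Put $g=\nabla\log u$. Expanding the loss and applying Gaussian integration by parts conditionally on $T$ gives
$$\begin{aligned}
-\operatorname{gain}(\beta,\delta_\varepsilon)&=\mathbb E_\beta\{|g|_\Omega^2+2g^T\Lambda^{1/2}W(x-\theta-\Lambda x)\}\\
&=\mathbb E_\beta\{|g|_\Omega^2+2\operatorname{div}(\Omega g)-2\zeta^T\Omega g\}\\
&=\mathbb E_\beta\{2\mathcal Lu/u-|g|_\Omega^2\}.
\end{aligned}$$
Substituting $\mathcal Lu=\eta u-f$ and $2\eta=\varepsilon G$ proves (4). □

## Appendix B

We begin with three lemmas. Let $\mathbb P_0$ be the joint law of parameter and data when $\beta_1\sim\mathcal N(0,k^{-1}I)$ and $\beta_2=0$. Define a second law $\mathbb P_1$ as follows.

- In Problem P, take $\beta\sim\mathcal N(0,k^{-1}I)$.
- In Problem E, take independent $\beta_1,\beta_1'\sim\mathcal N(0,k^{-1}I)$ and put $\beta_2=B_{22}^{-1}B_{21}(\beta_1'-\beta_1)$.

Write any estimator of $\theta$ as $(I-\Lambda)x+\Lambda^{1/2}g(Y)$.

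**Lemma A1.** *Let $f=f^{\rm av}$ and $g_0=\nabla\log f$.*

*(i) The likelihood ratio of $\mathbb P_0$ to $\mathbb P_1$ on the data is $f$. Every estimator with finite regret satisfies*
$$\operatorname{Reg}\ge\mathbb E_1|g|_\Omega^2,\qquad {\rm AG}=\mathbb E_0\{2g^T\Omega g_0-|g|_\Omega^2\}.$$

*(ii) Under $\mathbb P_0$, $g_0\sim\mathcal N(0,S)$ and $S\preceq\Sigma^{-1}$. Moreover, $G=\mathbb E_0|g_0|_\Omega^2=\operatorname{tr}(\Omega S)$ and $G/\|W\|\le D\le\min(d,2\mathcal V)$.*

*(iii) Under $\mathbb P_0$, $\log f$ has mean $\mathcal K$ and variance $\mathcal V$. For an absolute constant $C$,*
$$\sup_t\big|\mathbb P_0(\log f\le\mathcal K+t\sqrt{\mathcal V})-\Phi(t)\big|\le C/\sqrt{\mathcal V}.$$

**Proof.** (i) In Problem E under $\mathbb P_1$, the mean of $T$ given the parameters is $B_{21}\beta_1'$. Hence $T$ is independent of $(\theta,x)$ and has the same law as under $\mathbb P_0$.

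In both problems, under $\mathbb P_1$, the posterior mean of $\theta$ is $(I-\Lambda)x$ and $\zeta\mid T\sim\mathcal N(0,I)$. Under $\mathbb P_0$, Gaussian conditioning gives $\zeta\mid T\sim\mathcal N(m,\Sigma)$. By sufficiency, $f$ is the likelihood ratio.

Let $q(x\mid T)$ be the conditional density of $x$ under $\mathbb P_0$. The posterior mean under $\mathbb P_0$, which is RSM, equals
$$x+\nabla_x\log q(x\mid T)=(I-\Lambda)x+\Lambda^{1/2}g_0.$$
Both displayed claims follow by decomposing the Bayes risk around the posterior mean.

(ii) Put $\xi=\zeta-m$, which is independent of $m$ and has covariance $\Sigma$. Then $g_0=m-R\Sigma^{-1}\xi$. The covariance of $m$ is $R$ in Problem E and zero in Problem P, so $g_0$ has covariance $S\preceq\Sigma^{-1}$. Taking $g=g_0$ in (i) gives the formula for $G$.

The Cauchy–Schwarz inequality for $\Sigma^{-1/2}\Omega S^{1/2}$ and $\Sigma^{1/2}S^{1/2}$ gives
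$$G^2\le\operatorname{tr}(\Omega S\Omega\Sigma^{-1})\operatorname{tr}(S\Sigma).$$
Hence $D\le\operatorname{tr}(S\Sigma)\le\min(d,2\mathcal V)$. Since $\Sigma\succeq\Lambda$, we also have $\Omega\Sigma^{-1}\Omega\preceq\Lambda^{1/2}W^2\Lambda^{1/2}\preceq\|W\|\Omega$. This gives $D\ge G/\|W\|$.

(iii) We have
$$2\log f=-\log\det\Sigma+|\zeta|^2-\xi^T\Sigma^{-1}\xi.\tag{7}$$
Work in an eigenbasis of $R$, with independent standard normal variables $z_i,z_i'$. Coordinate $i$ contributes $-r_iz_i^2$ to the random part of (7) in Problem P. In Problem E it contributes $(\sqrt{r_i}\,z_i'+\sqrt{1-r_i}\,z_i)^2-z_i^2$, a quadratic form with eigenvalues $\pm\sqrt{r_i}$.

Thus $\log f=\mathcal K+\sum_l c_l(\chi^2_{1,l}-1)$ with independent terms, $|c_l|\le1/2$ and $2\sum c_l^2=\mathcal V$. The Berry–Esseen theorem ([20], Section XVI.5) bounds the stated distance by an absolute constant times $\sum|c_l|^3/\mathcal V^{3/2}$. This proves the claim. □

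**Lemma A2.** *For every estimator with finite regret and every $t>0$,*
$${\rm AG}\le\mathbb E_0\{|g_0|_\Omega^2;\ f>t\}+2\{t\operatorname{Reg}\cdot\mathbb E_0|g_0|_\Omega^2\}^{1/2}.$$
*In Problem E, the same holds for the gain averaged over $\beta_1\sim\mathcal N(0,j^{-1}I)$, $\beta_2=0$, for any $j>0$. In that case $\mathbb P_0$ denotes the new law, and $f,g_0$ are formed from $m(j),\Sigma(j)$.*

**Proof.** On $\{f>t\}$, use $2g^T\Omega g_0-|g|_\Omega^2\le|g_0|_\Omega^2$. On the complement, use the Cauchy–Schwarz inequality and
$$\mathbb E_0\{|g|_\Omega^2;\ f\le t\}\le t\,\mathbb E_1|g|_\Omega^2\le t\operatorname{Reg}.$$
For general $j$, change only the law of $\beta_1'$ in $\mathbb P_1$, to $\mathcal N(0,j^{-1}I)$. The proof of Lemma A1(i) is unchanged, except that the posterior mean under $\mathbb P_0$ now has ridge parameter $j$. □

The next lemma is the main step. It converts a crude bound on $u/f$ into an almost full gain.

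**Lemma A3.** *Let $f$ be either kernel, and let $\mathbb P$ be $\mathbb P_0$ or the law at one parameter value. Put $J=\operatorname{Cov}(\zeta\mid T)^{-1}$. Suppose that, under $\mathbb P$, $g_*=\nabla\log f$ is centered with covariance $S_*\ne0$ and $S_*\preceq J$. Put*
$$G_*=\operatorname{tr}(\Omega S_*),\qquad D_*=G_*^2/\operatorname{tr}(\Omega S_*\Omega J).$$
*Then, for every $b\ge0$, the gain of $\delta_\varepsilon$ under $\mathbb P$ is at least*
$$G_*\left\{\mathbb P(G_*u/f<e^b)-\frac{3b+5}{\sqrt{D_*}}\right\}-\varepsilon G.$$

**Proof.** If $\mathbb E(f/u)>G_*$, the claim follows from (4). Otherwise put $\psi=\log(G_*u/f)$ and $w=(b-\psi)_+$. Since $\mathbb Ee^{-\psi}\le1$, we have $\mathbb P(-\psi>t)\le e^{-t}$. Hence $(\mathbb Ew^2)^{1/2}\le b+\sqrt2$.

We have $\nabla\log u=g_*+\nabla\psi$, and $\nabla w=-\mathbf 1_{\{\psi<b\}}\nabla\psi$ almost everywhere. Therefore
$$\mathbb E|\nabla\log u|_\Omega^2\ge\mathbb E\{|g_*|_\Omega^2;\ \psi<b\}-2\,\mathbb E(g_*^T\Omega\nabla w).\tag{8}$$
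The variance of $|g_*|_\Omega^2$ is $2\operatorname{tr}\{(\Omega S_*)^2\}\le2G_*^2/D_*$. The first term on the right of (8) is thus at least $G_*\mathbb P(\psi<b)-G_*/\sqrt{2D_*}$.

For the second term, let $v=J\{\zeta-\mathbb E(\zeta\mid T)\}$, which has covariance $J$. The function $w$ is locally Lipschitz, and it and its gradient have polynomial growth. Gaussian integration by parts given $T$ yields
$$\mathbb E\operatorname{div}(w\Omega g_*)=\mathbb E(w\,v^T\Omega g_*).$$
The same identity with $w=1$ shows that the constant $\operatorname{div}(\Omega g_*)$ equals $\mathbb E(v^T\Omega g_*)$. Consequently,
$$\mathbb E(g_*^T\Omega\nabla w)=\operatorname{Cov}(w,\ v^T\Omega g_*).$$
Write $v=F_1z$ and $g_*=F_2z$ with $z$ standard normal. Then
$$\operatorname{Var}(v^T\Omega g_*)\le2\|F_1^T\Omega F_2\|_F^2=2G_*^2/D_*.$$
The second term of (8) is therefore at most $2\sqrt2(b+\sqrt2)G_*/\sqrt{D_*}$ in absolute value. Combining these bounds with (4) proves the lemma. □

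### Appendix B.1

**Proof of Theorem 1.** (a) Take $t=\exp(\mathcal K+4\sqrt{\mathcal V}/\gamma)$ in Lemma A2. Chebyshev's inequality gives $\mathbb P_0(f>t)\le\gamma^2/16$. Since $\mathbb E_0|g_0|_\Omega^4\le3G^2$, the first term in that lemma is at most $\gamma G/2$. Thus ${\rm AG}\ge\gamma G$ implies $\operatorname{Reg}\ge\gamma^2G/(16t)$.

(b) By enlarging $C$ we may assume $D\ge16$, and hence $d\ge16$.

*Upper bound on $\Gamma$.* Take $t=1/(\varepsilon D)$ in Lemma A2. Since $\operatorname{Var}_0|g_0|_\Omega^2\le2G^2/D$,
$$\Gamma(\varepsilon)\le\mathbb P_0(\log f>-\log\varepsilon-\log D)+3/\sqrt D.$$
Lemma A1(iii), the Lipschitz continuity of $\Phi$ and $D\le\min(d,2\mathcal V)$ give the required bound.

*Lower bound on $\Gamma$.* Replacing $\varepsilon$ by $\min(\varepsilon,D^{-1/2})$ changes the normal term by $O(\log D/\sqrt D)$. We may therefore assume $\varepsilon\le D^{-1/2}$. We bound $u/f$ by splitting the integral in (3) at $s_1=2\log d/\omega_-$.

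*Step 1: large $s$.* For $s\ge s_1$ we have $\|e^{-s\Omega}\|\le d^{-2}$. The covariance $\Sigma_s=I-e^{-s\Omega}Re^{-s\Omega}$ lies between $(1-d^{-4})I$ and $I$, so (2) gives
$$\log f_s\le d^{-3}+d^{-2}|\zeta||m|.$$
Also $\mathbb E_0|\zeta||m|\le d$. With probability at least $1-1/d$, therefore, $f_s\le e^2$ for all $s\ge s_1$. If in addition $f\ge1/\varepsilon$, then
$$\frac Gf\int_{s_1}^\infty e^{-\eta s}f_s\,ds\le2e^2.\tag{9}$$

*Step 2: an eigenvalue bound.* Order $r_1\ge r_2\ge\cdots$ and put $\sigma=1-r_3$. In an eigenbasis of $R$, we have $G=\sum_i\Omega_{ii}S_{ii}$. Each term is a diagonal entry of $S^{1/2}\Omega S^{1/2}$, whose Frobenius norm is at most $G/\sqrt D\le G/4$. For $i\ge3$ we have $S_{ii}\le1/\sigma$. Dropping the first two terms gives
$$G\sigma\le2d\omega_+.\tag{10}$$

*Step 3: small $s$.* Let $\Pi$ project onto the first three eigenvectors of $R$, and let $\mathcal A=\{|\Pi(\zeta-m)|^2\le\sigma d\}$. Markov's inequality gives $\mathbb P_0(\mathcal A^c)\le3/d$.

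The quantity $\mathbb E_0(\mathbf 1_{\mathcal A}f_s/f\mid T)$ is the probability of $\mathcal A$ under $\mathcal N(e^{-s\Omega}m,\Sigma_s)$. Moreover,
$$\Sigma_s\succeq N_s\succeq\tfrac12\min(1,\omega_-s)I.\tag{11}$$
Multiplying the maximum of the three-dimensional normal density by the volume of the ball gives
$$\mathbb E_0(\mathbf 1_{\mathcal A}f_s/f)\le\min\left[1,\left\{\frac{\sigma d}{\min(1,\omega_-s)}\right\}^{3/2}\right].$$
The integral of this bound over $[0,s_1]$ is at most $(3+2\log d)\sigma d/\omega_-\le\sigma d^2/\omega_-$. By (10) and Markov's inequality, with probability at least $1-4/d$,
$$\frac Gf\int_0^{s_1}f_s\,ds\le2d^4\kappa.\tag{12}$$

*Step 4: conclusion.* Equations (9) and (12) show that
$$\mathbb P_0(Gu/f<d^5\kappa)\ge\mathbb P_0(\log f\ge-\log\varepsilon)-5/d.$$
Apply Lemma A3 with $\mathbb P=\mathbb P_0$ and $b=\log(d^5\kappa)$, so that $G_*=G$ and $D_*=D$. Lemma A1(iii) gives the stated gain, and Proposition 1 gives the regret bound. □

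### Appendix B.2

**Proof of Theorem 2.** Write $d=p_1$ and $\lambda=k/n$. Constants depend only on the bounds in Assumption 1.

*Preliminaries.* These estimates need only $\lambda\to0$. The eigenvalues of $\Lambda$ and $\Sigma(0)$ have order $\lambda$, and those of $\Omega$ have order $\lambda/n$. Also,
$$(1+Cj/n)^{-1}\Sigma(0)\preceq\Sigma(j)\preceq\Sigma(0).$$
Recall that $\mathcal K=-\frac12\log\det\Sigma(k)$ and $G=\operatorname{tr}[\Omega\{\Sigma(k)^{-1}-I\}]$. For $0\le j=o(n)$, it follows that
$$-\tfrac12\log\det\Sigma(j)=\mathcal K+O\{d(j+k)/n\},\qquad \operatorname{tr}\{\Omega\Sigma(j)^{-1}\}\sim G\asymp d/n.\tag{13}$$
For $f=f^{\rm un}$, Equation (2) and the bound on $N_s$ in (11) give, for some $c>0$,
$$f_s\le\det\{I+\Sigma(0)^{-1}N_s\}^{-1/2}\le(1+cs/n)^{-d/2}+(\lambda/c)^{d/2}.\tag{14}$$
At every point of the sub-model, $\xi=\zeta-m(0)\sim\mathcal N(0,\Sigma(0))$. Hence $H\sim\chi_d^2$.

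*Upper bound on $\Gamma_u$.* Use Lemma A2 with $j=\sqrt{kn}$. Under the corresponding law,
$$\mathbb E_0|\zeta|^2=\operatorname{tr}\{\Lambda(I+M/j)\}=O(d\sqrt\lambda)=o(\sqrt d).$$
By (7) with $m(j),\Sigma(j)$, and by (13), the log likelihood ratio is $\mathcal K-\frac12\chi_d^2+o_P(\sqrt d)$.

Its gradient is $g_0=\zeta-\Sigma(j)^{-1}\{\zeta-m(j)\}$. The first term satisfies $\mathbb E_0|\zeta|_\Omega^2=o(G)$. The squared $\Omega$-norm of the second has mean $(1+o(1))G$ and variance $O(d/n^2)=o(G^2)$. Hence $|g_0|_\Omega^2/G\to1$ in $L^1$.

The uniform gain is at most any average gain. Taking $t=1/(\varepsilon d)$ in Lemma A2 and applying the central limit theorem gives the upper bound, uniformly in $\varepsilon$.

*Lower bound on $\Gamma_u$.* We may assume $\varepsilon\le1/d$, since this changes the normal term by $o(1)$. Fix any point of the sub-model and take $f=f^{\rm un}$. Lemma A3 applies with $J=\Lambda^{-1}$ and $S_*=\Sigma(0)^{-1}$. Here $G_*\sim G$ and $D_*\asymp d$.

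Split the integral in (3) at $s_0=e^2n/c$ and $s_1=2\log d/\omega_-$. Eventually $s_0<s_1$.

For $s\le s_0$, write $\zeta=\zeta_\perp+\Lambda\Sigma(0)^{-1}\xi$, where $\zeta_\perp$ is independent of $\xi$. Then
$$e^{-s\Omega}\zeta-m(0)=F_s\xi-(I-e^{-s\Omega})\zeta_\perp,\qquad F_s=I-(I-e^{-s\Omega})\Lambda\Sigma(0)^{-1},$$
and $\|F_s-I\|=O(\lambda)$. The kernel $f$ is proportional to the density of $\xi$. Integrating (2) over $\xi$ therefore gives
$$\mathbb E(f_s/f)=|\det F_s|^{-1}=e^{O(d\lambda)}\le2$$
eventually. Thus $\int_0^{s_0}f_s/f\,ds\le2ds_0$ with probability at least $1-1/d$.

For $s_0\le s\le s_1$, work on the event $\{H\le2d\}$, whose probability tends to one. There $1/f\le e^d$, so (14) gives
$$\int_{s_0}^{s_1}\frac{f_s}f\,ds\le\frac{e^2n}{c(d/2-1)}+s_1(e^2\lambda/c)^{d/2}=O(n),$$
because $s_1=O(n\log d/\lambda)$ and $\lambda\to0$.

For $s\ge s_1$, we have $N_s\succeq(1-d^{-4})I$. By (13) and the first inequality in (14), eventually $f_s\le2e^{-\mathcal K}$. On $\{H/2\le\mathcal K+\log\varepsilon\}$, this range contributes at most $4/G$ to $u/f$.

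On the intersection of these events, $G_*u/f=O(d^2)$. Hence
$$\mathbb P(G_*u/f<d^3)\ge\mathbb P(\chi_d^2/2\le\mathcal K+\log\varepsilon)-o(1),$$
uniformly in $\beta_1$ and $\varepsilon$. Lemma A3 with $b=3\log d$, the central limit theorem and Proposition 1 complete the proof. □

### Appendix B.3

**Proof of Theorem 3.** We use the preliminaries of Appendix B.2, now with $d$ fixed. Since $e^{-\mathcal K}=\det\Sigma(k)^{1/2}\asymp\lambda^{d/2}$ and $\mathcal V\le d$, Theorem 1(a) gives the lower bound for $\mathcal E$. It then holds for $\mathcal E_u$ as well.

For the upper bound, use $\delta^{\rm un}_\varepsilon$ with $\varepsilon=\lambda^{d/2}$. As $d\ge3$ and $G\asymp1/n$, Equation (14) gives, for all data,
$$u\le\frac{2n}{c(d-2)}+\frac{(\lambda/c)^{d/2}}{\eta}\le\frac{C'}G.$$
At every point of the sub-model, $\mathbb Ef=\mathbb Ee^{-\chi_d^2/2}=2^{-d/2}$. By (4),
$${\rm UG}(\delta^{\rm un}_\varepsilon)\ge(2^{1-d/2}/C'-\varepsilon)G.$$
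This is eventually at least $\gamma_0G$ with $\gamma_0=2^{-d/2}/C'$. The regret is at most $\lambda^{d/2}G$ by Proposition 1. □

### Appendix B.4

**Proof of Proposition 2.** Put
$$\alpha=\frac1{n(1-\rho^2)+k},\qquad \nu=\alpha-\frac1{n+k}=\frac{\alpha n\rho^2}{n+k},\qquad \mu=\frac{n\rho}{n+k}.$$
The Bayes risks of RFM and RSM under $\mathbb P_0$ are $p_1\alpha$ and $p_1/(n+k)$, so $G=p_1\nu$.

Let the first coordinates of $\beta_1$ and $\beta_2$ be $-s\mu/(2k\nu)$ and $s$, and let all others be zero. The vectors $\hat\beta_1^{\rm RFM}-\beta_1$ and $\hat\beta_1^{\rm RSM}-\hat\beta_1^{\rm RFM}$ then have covariances that do not depend on $s$. Their means vanish except in the first coordinate, where they equal $s\alpha\mu/(2\nu)$ and $s\mu/2$. As $s\to\infty$, their inner product divided by $s^2$ converges in $L^2$ to $\alpha\mu^2/(4\nu)$.

The statistic $L$ is noncentral $\chi^2_{p_2}$ with noncentrality $\Delta=s^2n(1-\rho^2)$. Hence $s^2h(L)\to(p_2-2)/\{n(1-\rho^2)\}$ in probability. If $U$ is Poisson with mean $\Delta/2$, then
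$$\mathbb EL^{-2}=\mathbb E\frac1{(p_2-2+2U)(p_2-4+2U)}\le\mathbb E\frac1{(U+1)(U+2)}\le\frac4{\Delta^2}.$$
Thus $s^2h(L)$ is bounded in $L^2$, and we may pass to the limit in the expectation of the product.

The excess risk is at least twice the expectation of $h(L)$ times the inner product above. Letting $s\to\infty$ gives
$$\operatorname{Reg}\ge\frac{(p_2-2)\alpha\mu^2}{2\nu n(1-\rho^2)}=\frac{p_2-2}{2(n+k)(1-\rho^2)}.$$
Finally, $G\le p_1\rho^2/\{(n+k)(1-\rho^2)\}$, which proves the claim. □

## References

1. Laird, N.M.; Ware, J.H. Random-effects models for longitudinal data. *Biometrics* **1982**, *38*, 963–974.
2. Hoerl, A.E.; Kennard, R.W. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics* **1970**, *12*, 55–67.
3. Opoku, E.A.; Ahmed, S.E.; Nathoo, F.S. Sparse estimation strategies in linear mixed effect models for high-dimensional data application. *Entropy* **2021**, *23*, 1348.
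4. Yüzbaşı, B.; Ahmed, S.E. Shrinkage and penalized estimation in semi-parametric models with multicollinear data. *J. Stat. Comput. Simul.* **2016**, *86*, 3543–3561.
5. Yüzbaşı, B. Max-test-calibrated Stein shrinkage with honest submodel selection in ultra-high-dimensional regression. *arXiv* **2026**, arXiv:2609.23070.
6. Lehmann, E.L.; Casella, G. *Theory of Point Estimation*, 2nd ed.; Springer: New York, NY, USA, 1998.
7. Hodges, J.L.; Lehmann, E.L. The use of previous experience in reaching statistical decisions. *Ann. Math. Stat.* **1952**, *23*, 396–407.
8. Bickel, P.J. Parametric robustness: Small biases can be worthwhile. *Ann. Stat.* **1984**, *12*, 864–879.
9. Berger, J.O. Selecting a minimax estimator of a multivariate normal mean. *Ann. Stat.* **1982**, *10*, 81–92.
10. Tan, Z. Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* **2015**, *21*, 574–603.
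11. Armstrong, T.B.; Kline, P.; Sun, L. Adapting to misspecification. *arXiv* **2023**, arXiv:2305.14265.
12. Koenker, R.; Gu, J. Robustifying empirical Bayes. *arXiv* **2026**, arXiv:2603.00704.
13. Brown, L.D.; Low, M.G. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Stat.* **1996**, *24*, 2524–2535.
14. Stein, C.M. Estimation of the mean of a multivariate normal distribution. *Ann. Stat.* **1981**, *9*, 1135–1151.
15. Brown, L.D. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Stat.* **1971**, *42*, 855–903.
16. Green, E.J.; Strawderman, W.E. A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Am. Stat. Assoc.* **1991**, *86*, 1001–1006.
17. Strassen, V. Asymptotische Abschätzungen in Shannons Informationstheorie. In *Transactions of the Third Prague Conference on Information Theory*; Prague, 1962; pp. 689–723.
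18. Polyanskiy, Y.; Poor, H.V.; Verdú, S. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* **2010**, *56*, 2307–2359.
19. Pinsker, M.S. *Information and Information Stability of Random Variables and Processes*; Holden-Day: San Francisco, CA, USA, 1964.
20. Feller, W. *An Introduction to Probability Theory and Its Applications*, Volume II, 2nd ed.; Wiley: New York, NY, USA, 1971.
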